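# A SHORT PROOF OF STRONG CONVERGENCE FOR THE GENERAL ITERATIVE METHOD FOR VARIATIONAL INCLUSIONS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Liu proved that an implicit and an explicit iterative scheme in a real Hilbert space converge strongly to a fixed point of a strict pseudo-contraction which is also a zero of the sum of an inverse-strongly monotone mapping and a maximal monotone mapping, provided such a point exists. We give a short, self-contained proof of both theorems. The usual asymptotic regularity argument is replaced by one estimate for a running mean of the iterates. In the explicit scheme we keep Liu's conditions on the viscosity coefficients and the ranges of the other parameters, but the resolvent and relaxation parameters need only converge, rather than have summable variation.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25.
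*Keywords:* Variational inclusion, strict pseudo-contraction, Halpern iteration, weighted mean.

## 1. Introduction

Let $H$ be a real Hilbert space and let $M:H\to2^H$ be maximal monotone. Let $A:H\to H$ be *$\alpha$-inverse-strongly monotone*, that is, $\alpha>0$ and
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
We write $VI(H,A,M)$ for the solution set of the variational inclusion
$$0\in Au+Mu.\tag{1.1}$$
Mixed and classical variational inequalities are the special cases in which $M$ is a subdifferential or a normal cone.

A mapping $S:H\to H$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(x-y)-(Sx-Sy)\|^2,\quad\forall x,y\in H.$$
The case $k=0$ gives the nonexpansive mappings. The fixed point set of $S$ is denoted by $F(S)$. A bounded linear operator $B$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$.

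Strongly convergent schemes for nonexpansive mappings go back to Browder [6], Halpern [9] and Wittmann [16]. Moudafi [13] replaced their anchor point by a contraction $f$, and Marino and Xu [11] added a strongly positive operator $B$. In 2013, Liu [10] applied this method to $F(S)\cap VI(H,A,M)$, assumed nonempty, through the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T_nx_n,\tag{1.2}$$
$$T_n=\big(\beta_nI+(1-\beta_n)S\big)(I+\lambda_nM)^{-1}(I-\lambda_nA),$$
and its implicit counterpart. Liu's theorem for (1.2) requires each of $\{\alpha_n\}$, $\{\beta_n\}$, $\{\lambda_n\}$ to have summable variation.

The shortest earlier route to this theorem that we know uses general results on sequences of mappings. A comparison argument of Suzuki [14], as used by Aoyama and Kimura [1, Theorem 3.2], reduces (1.2) to a Halpern iteration. The theorem of Aoyama, Kimura, Takahashi and Toyoda [2] then applies; see [1, Theorem 2.5]. Chancelier [8] gives a closely related treatment of viscosity schemes. Written out in full, these proofs share the following steps with [10], and, for a single mapping, with [4, Theorem 30.1] and [16]:

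1. the variation of the scheme is estimated uniformly along the iterates;
2. from this, $\|x_{n+1}-x_n\|\to0$ is deduced;
3. a fixed point residual is shown to vanish, so that the weak cluster points of $\{x_n\}$ can be identified.

For averaged mappings there are arguments that need no variation condition on $\{\alpha_n\}$ (see [15] and [1, Theorem 2.6]). They do not cover Liu's theorem, which allows $\beta_n\equiv k$ and thus contains Wittmann's theorem for an arbitrary nonexpansive self-mapping of $H$.

In this paper we dispense with the three steps above. The observation is that $\|x_n-q\|^2$, where $q$ is the expected limit, is controlled by a *linear* function of a weighted mean $m_n$ of the iterates. So only the weak cluster points of $\{m_n\}$ matter, and these are fixed points by a telescoping estimate. That estimate adapts the idea of Baillon's nonlinear ergodic theorem [3], in the form given by Brézis and Browder [5]. We have not found it used in this way for Halpern-type schemes. The resulting proof never estimates $x_{n+1}-x_n$ or $x_n-T_nx_n$, and it needs only pointwise convergence of $\{T_n\}$.

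## 2. Preliminaries

We use four textbook facts (see [4]):

- Banach's contraction principle.
- Every bounded sequence in $H$ has a weakly convergent subsequence.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $q=P_Cx$ if and only if $q\in C$ and $\langle x-q,p-q\rangle\le0$ for all $p\in C$.
- For $\mu>0$, the resolvent $J_{M,\mu}=(I+\mu M)^{-1}$ is single-valued and defined on all of $H$ (Minty [12]).

The three lemmas below are essentially known, and we prove them so that the argument is complete. The first is a signed form of a lemma in [17].

**Lemma 2.1.** *Let $t_n\in[0,1]$, $\sum t_n=\infty$, $\varepsilon_n\to0$ and $\sum|\delta_n|<\infty$. If real numbers $r_n$ satisfy*
$$r_{n+1}\le(1-t_n)r_n+t_n\varepsilon_n+\delta_n,$$
*then $\limsup r_n\le0$.*

*Proof.* Fix $\eta>0$, and put $D_n=\sum_{j\ge n}\delta_j$ and $\rho_n=r_n+D_n-\eta$. For all large $n$,
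$$\rho_{n+1}\le(1-t_n)\rho_n+t_n(\varepsilon_n+D_n-\eta)\le(1-t_n)\rho_n.$$
Since $\sum t_n=\infty$, we get $\limsup\rho_n\le0$. Hence $\limsup r_n\le\eta$. □

For a nonexpansive mapping $T:H\to H$ and $z\in H$, define
$$\varphi_z(y)=\|y-Tz\|^2-\|y-z\|^2=2\langle z-Tz,y-z\rangle+\|z-Tz\|^2.$$
This function is continuous and **affine** in $y$. The next lemma is the standard Hilbert space argument behind demiclosedness and the ergodic theorem (cf. [4, 5]).

**Lemma 2.2.** *The set $F(T)$ is closed and convex. Suppose that $q,v\in H$ satisfy $\langle v,p-q\rangle\le0$ for all $p\in F(T)$. If $\{m_n\}$ is bounded and $\limsup\varphi_z(m_n)\le0$ for every $z\in H$, then $\limsup\langle v,m_n-q\rangle\le0$.*

*Proof.* We have $\varphi_z(p)\le0$ for $p\in F(T)$, while $\varphi_p(p)=\|p-Tp\|^2$ for every $p$. So $F(T)=\bigcap_z\{\varphi_z\le0\}$, which is closed and convex.

Choose a subsequence along which $\langle v,m_n-q\rangle$ tends to its upper limit and $m_n$ converges weakly, say to $p$. Then $\varphi_p(p)\le0$, so $p\in F(T)$. The upper limit is therefore $\langle v,p-q\rangle\le0$. □

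Let $A,M,S$ be as in Section 1. For $k\le\theta<1$ and $0<\mu<2\alpha$, put
$$S_\theta=\theta I+(1-\theta)S,\qquad R_\mu=J_{M,\mu}(I-\mu A),\qquad T_{\theta,\mu}=S_\theta R_\mu.$$
For the following properties, compare [4, 7, 8].

**Lemma 2.3.** *Suppose that $\Omega:=F(S)\cap VI(H,A,M)\ne\emptyset$. Then $R_\mu$ and $T_{\theta,\mu}$ are nonexpansive, $F(T_{\theta,\mu})=\Omega$, and $T_{\theta,\mu}z$ is continuous in $(\theta,\mu)$ for each $z\in H$.*

*Proof.* Let $d=x-y$ and $h=Sx-Sy$. Then $S_\theta$ is nonexpansive, because
$$\|\theta d+(1-\theta)h\|^2=\theta\|d\|^2+(1-\theta)\|h\|^2-\theta(1-\theta)\|d-h\|^2\le\|d\|^2-(1-\theta)(\theta-k)\|d-h\|^2.$$
By the definition of the resolvent,
$$u=R_\mu x\iff\mu^{-1}(x-u)-Ax\in Mu.\tag{2.1}$$
In particular, $F(R_\mu)=VI(H,A,M)$. Put $w=R_\mu x-R_\mu y$ and $g=Ax-Ay$. By (2.1) and the monotonicity of $M$,
$$2\langle d-w,w\rangle\ge2\mu\langle g,w\rangle\ge2\mu\big(\alpha\|g\|^2-\|g\|\|d-w\|\big)\ge-\frac{\mu}{2\alpha}\|d-w\|^2.$$
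Equivalently,
$$\|w\|^2+\Big(1-\frac\mu{2\alpha}\Big)\|d-w\|^2\le\|d\|^2.\tag{2.2}$$
Thus $R_\mu$ and $T_{\theta,\mu}$ are nonexpansive.

Clearly $\Omega\subset F(T_{\theta,\mu})$. If $x=S_\theta R_\mu x$ and $y\in\Omega$, then $\|x-y\|\le\|R_\mu x-y\|$, so (2.2) forces $R_\mu x=x$. Then $S_\theta x=x$, and $x\in\Omega$.

Finally, let $u=R_\mu z$ and $u'=R_{\mu'}z$. By (2.1) and monotonicity, $\|u-u'\|^2\le(\mu'/\mu-1)\langle z-u,u-u'\rangle$. Hence
$$\|S_{\theta'}u'-S_\theta u\|\le|\mu'/\mu-1|\,\|z-u\|+|\theta'-\theta|\,\|u-Su\|,$$
which gives the continuity. □

## 3. Main Results

The following **standing assumptions** are those of [10].

- $M$ is maximal monotone, $A$ is $\alpha$-inverse-strongly monotone, $S$ is a $k$-strict pseudo-contraction on $H$, and $\Omega=F(S)\cap VI(H,A,M)\neq\emptyset$.
- $f:H\to H$ is a contraction with constant $\beta\in(0,1)$, $B$ is a strongly positive bounded linear operator with coefficient $\bar\gamma$, and $0<\gamma<\bar\gamma/\beta$.
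- $\alpha_n\in(0,1)$, $\alpha_n\to0$, $k\le\beta_n\le\lambda<1$ and $0<a\le\lambda_n\le b<2\alpha$.

Put $\tau=(\bar\gamma-\gamma\beta)/2$. For $s>0$ we have $\|I-sB\|^2\le1-2s\bar\gamma+s^2\|B\|^2$, and hence $\|I-sB\|\le1-s\bar\gamma+s^2\|B\|^2/2$. So there is $s_0\in(0,1/\tau)$ such that
$$s\gamma\beta+\|I-sB\|\le1-\tau s,\qquad0<s\le s_0.\tag{3.1}$$
By Lemmas 2.2 and 2.3, $\Omega$ is closed and convex. By (3.1), $P_\Omega(s_0\gamma f+I-s_0B)$ is a contraction. Its fixed point $q$ is the unique solution of
$$q\in\Omega,\qquad\langle(B-\gamma f)q,p-q\rangle\ge0,\quad\forall p\in\Omega.\tag{3.2}$$

Discarding finitely many indices, we may assume that $\alpha_n\le s_0$. Define
$$G_n=\alpha_n\gamma f+(I-\alpha_nB)T_{\beta_n,\lambda_n},\qquad t_n=\tau\alpha_n\in(0,1),\qquad v=\tau^{-1}(\gamma f(q)-Bq).$$
Lemma 2.3, (3.1), (3.2) and $\alpha_n\to0$ give three properties.

**(a)** $\|G_nx-G_nz\|\le(1-t_n)\|x-z\|$ for all $x,z\in H$.

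**(b)** $G_nq=q+t_nv$, and $\langle v,p-q\rangle\le0$ for all $p\in\Omega$.

**(c)** If $(\beta_n,\lambda_n)\to(\theta,\mu)$, then $T=T_{\theta,\mu}$ is nonexpansive, $F(T)=\Omega$, and $G_nz\to Tz$ for each $z\in H$.

Expanding $\|(G_nx-w)-(G_nz-w)\|^2$ and using (a), we obtain
$$\|G_nx-w\|^2\le(1-t_n)\|x-z\|^2+2\langle G_nz-w,G_nx-w\rangle,\quad\forall x,z,w\in H.\tag{3.3}$$
Each theorem follows by using (3.3) twice, once with $z=w=q$ and once with $w=Tz$.

**Theorem 3.1.** *Under the standing assumptions, the system*
$$\begin{cases}u_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\\ y_n=\beta_nu_n+(1-\beta_n)Su_n,\\ x_n=\alpha_n\gamma f(x_n)+(I-\alpha_nB)y_n\end{cases}$$
*has a unique solution for all large $n$, and $\{x_n\}$ converges strongly to the solution $q$ of (3.2).*

*Proof.* The system says that $x_n=G_nx_n$, which is uniquely solvable by (a). Every subsequence has a further subsequence along which $(\beta_n,\lambda_n)$ converges, and $q$ does not depend on the limit. So we may assume that (c) applies.

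Taking $x=x_n$ and $z=w=q$ in (3.3) gives
$$\|x_n-q\|^2\le2\langle v,x_n-q\rangle.$$
In particular, $\{x_n\}$ is bounded. For arbitrary $z$, taking $w=Tz$ gives
$$\varphi_z(x_n)\le2\langle G_nz-Tz,x_n-Tz\rangle\to0.$$
By Lemma 2.2, $\limsup\langle v,x_n-q\rangle\le0$, and so $x_n\to q$. □

**Theorem 3.2.** *In addition to the standing assumptions, suppose that*

(i) $\sum\alpha_n=\infty$ *and* $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(ii) $\{\beta_n\}$ *and* $\{\lambda_n\}$ *converge.*

*Let $x_1\in H$ and*
$$\begin{cases}u_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\\ y_n=\beta_nu_n+(1-\beta_n)Su_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)y_n.\end{cases}$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution $q$ of (3.2).*

*Proof.* Here $x_{n+1}=G_nx_n$. By (a) and (b),
$$\|x_{n+1}-q\|\le(1-t_n)\|x_n-q\|+t_n\|v\|,$$
so $\{x_n\}$ is bounded. The running means
$$m_1=x_1,\qquad m_{n+1}=(1-t_n)m_n+t_nx_{n+1}$$
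are then bounded too.

Put $e_n=\|x_n-q\|^2-2\langle v,m_n-q\rangle$. With $x=x_n$ and $z=w=q$, inequality (3.3) says exactly that $e_{n+1}\le(1-t_n)e_n$. Thus $\limsup e_n\le0$, and
$$\limsup\|x_n-q\|^2\le2\limsup\langle v,m_n-q\rangle.\tag{3.4}$$

Now let $T$ be as in (c), fix $z\in H$, and put $d_n=\|x_n-z\|^2$. With $x=x_n$ and $w=Tz$, inequality (3.3) reads
$$\varphi_z(x_{n+1})\le(1-t_n)d_n-d_{n+1}+\varepsilon_n,$$
where $\varepsilon_n=2\langle G_nz-Tz,x_{n+1}-Tz\rangle\to0$. Since $\varphi_z$ is affine, the numbers $r_n=\varphi_z(m_n)+t_nd_n$ satisfy
$$\begin{aligned}r_{n+1}&=(1-t_n)\varphi_z(m_n)+t_n\varphi_z(x_{n+1})+t_{n+1}d_{n+1}\\&\le(1-t_n)r_n+t_n\varepsilon_n+(t_{n+1}-t_n)d_{n+1}.\end{aligned}$$
The last term is absolutely summable by (i). So Lemma 2.1 gives $\limsup\varphi_z(m_n)\le\limsup r_n\le0$.

As $z$ was arbitrary, Lemma 2.2 and (3.4) show that $x_n\to q$. Finally,
$$\|u_n-q\|=\|R_{\lambda_n}x_n-R_{\lambda_n}q\|\le\|x_n-q\|\to0.\qquad\square$$

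**Remark 3.3.** Theorems 3.1 and 3.2 contain the theorems with the same numbers in [10], and differ from them as follows.

(1) Theorem 3.1 does not require $\{\beta_n\}$ to converge.

(2) In Theorem 3.2, condition (ii) replaces the stronger conditions $\sum|\beta_{n+1}-\beta_n|<\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. For example, $\lambda_n=\alpha\big(1+(-1)^n/(2n)\big)$ is now allowed.

(3) The bound $\|I-sB\|\le1-s\bar\gamma$, quoted in [10] from [11], can fail when $B$ is not self-adjoint. Estimate (3.1) needs no symmetry, so the theorems hold for every $B$ admitted by the definition in [10].

**Remark 3.4.** The proof that $x_n\to q$ in Theorem 3.2 uses only (a)–(c) and the two series conditions on $\{t_n\}$. Let $T_n:H\to H$ be any nonexpansive mappings converging pointwise to $T$, with $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$. Let $t_n\in(0,1)$ satisfy $t_n\to0$, $\sum t_n=\infty$ and $\sum|t_{n+1}-t_n|<\infty$. Taking $G_n=t_nu+(1-t_n)T_n$, $q=P_{F(T)}u$ and $v=u-q$, the same proof shows that the Halpern iteration $x_{n+1}=t_nu+(1-t_n)T_nx_n$ converges strongly to $q$. The condition of [2], that $\sum_n\sup_{x\in D}\|T_{n+1}x-T_nx\|<\infty$ for bounded sets $D$, is not needed. Unlike [2] and [8], however, our argument is confined to Hilbert spaces, since it relies on $\varphi_z$ being affine.
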